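# A SHORT PROOF OF ROCKAFELLAR'S THEOREM ON INTERIOR TANGENT VECTORS TO CLOSED SETS IN $\mathbf{R}^n$

Claude

*Autonomous unpublished manuscript*

*Key words:* Clarke tangent cone, hypertangents, epi-Lipschitzian sets, compactly epi-Lipschitzian sets.

## 1. INTRODUCTION

Consider a closed set $C\subset\mathbf{R}^n$ and a point $x\in C$. A vector $v$ belongs to Clarke's *tangent cone* $T_C(x)$ if, for all sequences $c_k\to x$ in $C$ and $h_k\downarrow 0$, one can find $v_k\to v$ with

$$c_k+h_kv_k\in C\quad\text{for all }k \tag{1.1}$$

(see [1, 2]). In general the direction $v$ must be corrected to $v_k$ in order to land in $C$. The main theorem of Rockafellar's paper [2, Theorem 2] says that for interior vectors of $T_C(x)$ no correction is needed, and indeed all nearby directions serve as well. Vectors with this property are now called *hypertangents*.

The proof in [2] has two stages. A finite covering and an induction first show that tangency is uniform over the convex hull of a compact subset of $T_C(x)$. A ball is then slid along a segment to its last contact with $C$, and a chain of estimates at the contact point gives a contradiction. Nguyen and Pham [3, Lemma 3.4 and Theorem 3.6] use the same two stages for tangent cones at infinity. The books of Clarke [4, Theorem 2.5.8] and Rockafellar and Wets [5, Theorem 6.36] take a dual route, which draws on a previously developed theory of normal vectors.

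The purpose of this note is to prove the full theorem from (1.1) and the Bolzano–Weierstrass theorem alone, without any lemma (Theorem 1). The proof cuts a segment into equal steps and looks at a step that leaves a thin neighborhood of $C$. For completeness we then deduce the characterization of closed sets in $\mathbf{R}^n$ that are locally epigraphs of Lipschitzian functions (Theorem 2). Finally, the argument for Theorem 1 is shown to work in any real normed space, provided the closed set $C$ is compactly epi-Lipschitzian at $x$ (Theorem 3). No novelty is claimed for these statements. The contribution is the proof in Section 2.

## 2. INTERIOR TANGENT VECTORS

Throughout, $B$ is the closed unit ball.

**THEOREM 1** (Rockafellar [2, Theorem 2]). Let $C\subset\mathbf{R}^n$ be closed and let $x\in C$. A vector $y$ is interior to $T_C(x)$ if and only if, for some positive numbers $\varepsilon,\delta,\lambda$,

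$$x'+ty'\in C\quad\text{whenever } x'\in C\cap(x+\delta B),\quad t\in[0,\lambda],\quad y'\in y+\varepsilon B. \tag{2.1}$$

*Proof. Sufficiency.* Let $v\in y+\varepsilon B$. Given $c_k\to x$ in $C$ and $h_k\downarrow0$, condition (2.1) yields (1.1) with $v_k=v$ for large $k$ and $v_k=0$ for the remaining $k$. Hence $y+\varepsilon B\subset T_C(x)$.

*Necessity.* Fix $r>0$ with $y+rB\subset T_C(x)$. If (2.1) fails for every choice of constants, there are $x_k\to x$ in $C$, $y_k\to y$, and positive $t_k\to0$ with $x_k+t_ky_k\notin C$. As $C$ is closed, we can take an integer $m_k\geqslant1$ so large that, with $h_k=t_k/m_k$,

$$x_k+t_ky_k\notin C+h_krB .$$

Go from $x_k$ to $x_k+t_ky_k$ in $m_k$ equal steps $h_ky_k$. The walk starts in $C+h_krB$ and ends outside it, so some step starts in this set and ends outside it. Write the starting point of that step as $c_k+h_ku_k$, with $c_k\in C$ and $u_k\in rB$. Then

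$$c_k+h_k(u_k+y_k)\notin C+h_krB, \tag{2.2}$$

and $c_k\to x$ because $|c_k-x_k|\leqslant t_k(|y_k|+r)$.

Pass to a subsequence along which $h_k\downarrow0$ and $u_k\to u\in rB$. Since $u+y\in T_C(x)$, there are $v_k\to u+y$ with $c_k+h_kv_k\in C$. Now (2.2) forces $|u_k+y_k-v_k|>r$ for all $k$, whereas $u_k+y_k-v_k\to0$. This is a contradiction. ∎

*Remark 1.* Two ideas are taken from Rockafellar's proof: to examine the place where a segment leaves a neighborhood of $C$, and to tilt the direction there, from a point of $C$ back toward the segment. The change is to move in finitely many steps and to make the radius of the neighborhood exactly $r$ times the step size. The whole offset $u_k$ can then be absorbed into the direction. Only one tangent vector, $u+y$, is ever tested, so the uniformity theorem [2, Theorem 1] is not needed, and neither is the convexity of $T_C(x)$. The contact point and the estimates around it also disappear. The device of taking many equal steps while paying for the error only once is familiar from Rådström's cancellation lemma [6, Lemma 1].

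*Remark 2.* The most economical dual proof that we know starts from the same sequences $x_k,t_k,y_k$. It applies a mean value argument to the distance from $C$ along each segment, and takes nearest points to produce unit normals $z_k$ with $\langle z_k,y_k\rangle\geqslant0$. It then extracts a limit $z$, and must prove that $z$ is polar to $T_C(x)$. Of these four ingredients the proof above keeps only the extraction of a subsequence. It uses no derivative, nearest point or inner product.

## 3. LIPSCHITZIAN BOUNDARIES

Following [2], call $C$ *epi-Lipschitzian* at $x$ if there are a decomposition $\mathbf{R}^n=H\oplus\mathbf{R}y$ with $y\ne0$, a neighborhood $U$ of $x$, and a function $\phi$ on $H$, finite and Lipschitzian near the $H$-component of $x$, such that

$$C\cap U=\{\xi+\alpha y\mid \xi\in H,\ \alpha\geqslant\phi(\xi)\}\cap U. \tag{3.1}$$

The equivalence of this property with (2.1) is classical, as noted in [2]. In the proof below, $\phi$ is written down by the formula that McShane [7] used to extend Lipschitzian functions.

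**THEOREM 2** (Rockafellar [2, Theorem 3]). Let $C\subset\mathbf{R}^n$ be closed and let $x\in C$. For $C$ to be epi-Lipschitzian at $x$, it is necessary and sufficient that $T_C(x)$ have an interior point.

*Proof. Necessity.* Assume (3.1), and shrink $U$ so that $\phi$ has a Lipschitz constant $L$ on the set of $H$-components of points of $U$. Choose $\varepsilon>0$ so that every $y'=\eta+\beta y$ in $y+\varepsilon B$, with $\eta\in H$, satisfies $\beta\geqslant L|\eta|$. Choose $\delta,\lambda>0$ so that all the points $x'$ and $x'+ty'$ in (2.1) lie in $U$. For such a point $x'=\xi+\alpha y\in C$,

$$\phi(\xi+t\eta)\leqslant\phi(\xi)+tL|\eta|\leqslant\alpha+t\beta .$$

Thus (2.1) holds, and $y\in\operatorname{int}T_C(x)$ by Theorem 1.

*Sufficiency.* Take a nonzero $y\in\operatorname{int}T_C(x)$, and let $\varepsilon,\delta,\lambda$ be given by Theorem 1. Let $H$ be the orthogonal complement of $y$, let $\rho=\min\{\delta,\lambda|y|/2\}$, and put

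$$U=x+\rho B,\qquad D=C\cap U,\qquad W=\{\eta+\beta y\mid\eta\in H,\ |\eta|\leqslant\varepsilon\beta\}.$$

We claim that $C\cap U=(D+W)\cap U$. The left side is contained in the right because $0\in W$. Conversely, suppose that $x'+w\in U$, with $x'\in D$ and $0\neq w=\eta+\beta y\in W$. Then $0<\beta|y|\leqslant|w|\leqslant2\rho$, so $\beta\leqslant\lambda$. Since $w\in\beta(y+\varepsilon B)$, condition (2.1) gives $x'+w\in C$, and the claim follows.

By the definition of $W$, a point $\xi+\alpha y$ with $\xi\in H$ lies in $D+W$ exactly when $\alpha\geqslant\phi(\xi)$, where

$$\phi(\xi)=\min\{\alpha'+\varepsilon^{-1}|\xi-\xi'|\ :\ \xi'\in H,\ \xi'+\alpha'y\in D\}.$$

The minimum is attained because $D$ is nonempty and compact. Each of the functions of $\xi$ being minimized has Lipschitz constant $\varepsilon^{-1}$, and hence so does $\phi$. This proves (3.1). ∎

## 4. THE SAME ARGUMENT IN NORMED SPACES

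Now let $C$ be a closed subset of a real normed space $X$, with $T_C(x)$ still defined by (1.1). Theorem 1 can fail in this setting [2, Counterexample 1]. Its proof used finite dimensionality only to extract a convergent subsequence of $u_k$, and a condition introduced by Borwein and Strojwas [8] restores that step. The set $C$ is *compactly epi-Lipschitzian* at $x$ if there are $\gamma>0$ and a compact set $K\subset X$ with

$$[C\cap(x+\gamma B)]+sB\subset C+sK\quad\text{for all }s\in[0,\gamma]. \tag{4.1}$$

**THEOREM 3.** Let $C$ be a closed subset of a real normed space $X$, and let $x\in C$, $y\in X$. Then (2.1) holds for some positive $\varepsilon,\delta,\lambda$ if and only if $y\in\operatorname{int}T_C(x)$ and $C$ is compactly epi-Lipschitzian at $x$.

*Proof. Necessity.* Condition (2.1) gives $y+\varepsilon B\subset T_C(x)$ as in Section 2. It also gives (4.1), with $K=\{-y/\varepsilon\}$ and $\gamma=\min\{\delta,\lambda\varepsilon\}$, on taking $t=s/\varepsilon$.

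*Sufficiency.* Since $K$ is bounded, we can fix $r>0$ with $y+rK\subset T_C(x)$. Suppose that (2.1) fails for every choice of constants. With this $r$, the walk in Section 2 again produces $y_k\to y$, positive $h_k\to0$, $c_k\to x$ in $C$, and $u_k\in rB$ satisfying (2.2). For large $k$, condition (4.1) with $s=h_kr$ allows us to write

$$c_k+h_ku_k=c_k'+h_ku_k',\qquad c_k'\in C,\quad u_k'\in rK.$$

Then $c_k'\to x$, and (2.2) holds with $c_k',u_k'$ in place of $c_k,u_k$. Along a subsequence, $h_k\downarrow0$ and $u_k'\to u\in rK$. Since $u+y\in T_C(x)$, there are $v_k\to u+y$ with $c_k'+h_kv_k\in C$. By (2.2), $|u_k'+y_k-v_k|>r$, which is impossible for large $k$. ∎

*Remark 3.* For closed, compactly epi-Lipschitzian sets in Banach spaces, the equivalence between $\operatorname{int}T_C(x)\neq\varnothing$ and the existence of a hypertangent is due to Borwein and Strojwas [9]. We take this attribution from [10, Section 3] and have not compared their proof with ours. The description of the proofs in [4, 5] is from memory. We know of no earlier appearance of the argument in Section 2.
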